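# A Short Proof of the Approximation Theorems for Interacting Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epstein and Betke proved that a single interaction lets a player construct a substitute for its opponent, whose complexity is at most the information revealed, up to logarithmic terms. Their proof rests on a covering theorem of Vereshchagin and Vitányi. We give a short proof from the definitions. We cut an enumeration of the possible opponents into equal blocks and keep the heaviest member of each block, under weights whose sum never grows. The same argument gives the covering theorem and the other two theorems of Epstein and Betke, all with their original error terms.

## 1 Introduction

Algorithmic Information Theory assigns two costs to an object $B$ that fits some data $x$. One is its Kolmogorov complexity $C(B)$. The other is the information $I(x:B)$ that it shares with the data, which can be far smaller. Vereshchagin and Vitányi [VV10] showed that the difference can be discarded: if a set from a simple family contains $x$, then so does a set from that family whose complexity is at most about the shared information.

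Epstein and Betke [EB11] carried this principle over to agents, modeled as sets of possible interactions. Their three theorems are reductions to a covering theorem of [VV10], and the difficulty lies in that theorem. Its published proofs [VV10, VS16] solve a two-player game, either by a random strategy combined with determinacy, or by greedy set covers maintained at every dyadic scale.

In this paper, the game is replaced by one comparison of a maximum with an average. We recall the model (Sec. 2) and review the notation and the earlier proofs (Sec. 3). We give a rule for selecting players and derive the covering theorem from it (Sec. 4). Direct substitutions then give the main theorem of [EB11], on approximating an opponent (Th. 2), and its two companions (Th. 3 and Th. 4), numbered as they are there (Sec. 5). We also show that the Levin complexity in the last two cannot be replaced by Kolmogorov complexity (Sec. 6). No proof relies on a cited result.

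## 2 Players and Interactions

We follow the terminology of [EB11]. A *player* is a finite set of binary strings, thought of as the records of all games consistent with some strategy. An *interaction* of players $A$ and $B$ is a string $x \in A \cap B$, and the players *interact* if such a string exists. A *player space* $\mathcal{B}$ is a finite collection of players. It specifies which opponents are admissible, so a substitute for $B \in \mathcal{B}$ has to be found within $\mathcal{B}$. No closure properties of $\mathcal{B}$ are assumed.

## 3 Background on Complexity and Covering

We write $l(p)$ for the length of a string $p$. The plain complexity $C(x|z)$ is the least length of a program that outputs $x$ on input $z$, on a fixed universal machine [LV08]. We omit $z$ when it is empty. As in [EB11],

$$I(x:y|z) = C(y|z) - C(y|x,z).$$

A finite set is identified with a string listing its elements. Thus players and player spaces have complexities, and $\mathcal{B}$ can be listed by a program of length $C(\mathcal{B})$. Logarithms are binary, and inside error terms $\log t$ stands for $\log(t+2)$.

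The Levin complexity $C_t(x)$ is the least value of $l(p) + \log t$ such that $p$ prints $x$ in $t$ steps. For an integer $h \geq 0$, let $\mathcal{G}_h$ consist of the players $T$ with $C_t(T) \leq h$. It can be computed from $h$ by running each program of length $i \leq h$ for $2^{h-i}$ steps. There are $(h+1)2^h$ such steps and each completes at most one output, so $|\mathcal{G}_h| \leq 2^{2h}$.

The covering theorem of [VV10] concerns a simply enumerated family of subsets of a universe of size $2^n$. It says that a string lying in $2^k$ members of complexity at most $r$ lies in a member of complexity at most $r-k$, up to logarithmic terms. In the associated game, one side presents sets in turn. The other side must mark a few of them, so that every string presented $2^k$ times is covered. Two strategies are given in [VV10] and in the survey [VS16].

The first marks each set with probability about $n2^{-k}$. One bounds, against an adaptive adversary, the probability of missing some string, and separately the probability of marking too many sets. Determinacy then yields a deterministic strategy, which is found by exhaustive search. This scheme is also used in [MSV12] for the related theorem of Epstein and Levin [EL11].

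The second strategy runs one substrategy for each $i$. Every $2^i$ moves, that substrategy builds a greedy cover of the strings frequent in the last $2^i$ sets. One bounds the size of each cover, sums over the scales, and splits the history into dyadic intervals to see that no string is missed.

## 4 Player Selection

We select exactly one set from each block of $b$ sets. The number of selections then needs no estimate, and only coverage has to be proved.

The weights used for this are an instance of the potential method of Erdős and Selfridge [ES73]. Keeping one of $b$ offered items is the task of Client in Beck's Client–Waiter games [Bec08], and the lemma below is an online variant of the criterion for Client to hit every set of a given family (see [HKT16, Th. 2.3]). A similar potential is used for online disjoint set covers in [PBV14]. The method is thus classical. Our contribution is to use it in place of the strategies of Section 3.

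**Lemma 1.** *Let $\mathcal{G}$ be a set of at most $2^n$ strings. A finite list of subsets of $\mathcal{G}$, possibly with repetitions, is cut into consecutive blocks of $b$ sets, with fewer than $b$ sets left over. There is an algorithm that, given only $b$, reads the list and selects one set from each block as soon as that block is complete, so that every $x \in \mathcal{G}$ lying in no selected set lies in fewer than $(n+1)b$ sets of the list.*

*Proof.* Every string $y$ starts with weight $w(y) = 1$, and the weight of a set is the sum of the weights of its elements. When a block is complete, let $f(y)$ be the fraction of its sets that contain $y$, and apply the following rule.

> Select the first set $S$ of maximum weight in the block. Give the elements of $S$ weight $0$, and multiply every other weight $w(y)$ by $1 + f(y)$.

The weights are rational and change only for strings already read, so the rule is computable without knowing $\mathcal{G}$.

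The update removes weight $w(S)$. It adds at most $\sum_y w(y) f(y)$, which is the average weight of a set in the block and hence at most $w(S)$. So the weight of $\mathcal{G}$ never exceeds $2^n$.

Suppose $x$ lies in no selected set, and let $f_i$ be the value of $f(x)$ for the $i$th block. Since $2^t \leq 1+t$ on $[0,1]$, the final weight of $x$ satisfies

$$2^{\sum_i f_i} \;\leq\; \prod_i (1+f_i) \;=\; w(x) \;\leq\; 2^n.$$

Thus $x$ lies in $b\sum_i f_i \leq nb$ sets of the blocks, and in fewer than $b$ leftover sets. ∎

*Example 1 (Four Games).* Let $\mathcal{G}$ consist of four chess games $1,2,3,4$, and let $b=2$. From the block of players $\{1,2\},\{3\}$ the rule selects $\{1,2\}$, leaving weights $(0,0,\frac32,1)$. From a second block $\{1,4\},\{2,3\}$ it selects $\{2,3\}$. Each of these two players would cover one new game, but game $3$ has already been passed over once.

A selected set can be named by the number of its block, a standard device in algorithmic statistics [VS16]. This gives the covering theorem. We state it with a map $\lambda$ that tells which strings each player covers.

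**Theorem 1.** *Let a program $p$ enumerate the pairs $(S, \lambda(S))$ for $S$ in a family $\mathcal{B}$ of players, where each $\lambda(S)$ is a subset of $\mathcal{G}$ and $|\mathcal{G}| \leq 2^n$. Fix strings $x, z$ and an integer $r$. Call $S \in \mathcal{B}$ a candidate if $C(S|z) \leq r$ and $x \in \lambda(S)$, and suppose there are exactly $N \geq 1$ candidates. Put $s = l(p) + \log r + \log n$. Then some candidate $B'$ satisfies*

$$C(B'|z,x) = O(s), \tag{1}$$

$$C(B'|z) \leq r - \log N + O(s), \tag{2}$$

$$C(B'|z) \leq r - C(B|x,z) + O(s) \quad \text{for every candidate } B. \tag{3}$$

*Proof.* From $p$, $r$, and $z$, enumerate without repetition the players $S \in \mathcal{B}$ with $C(S|z) \leq r$. There are fewer than $2^{r+1}$ of them. Feed their sets $\lambda(S)$ to the algorithm of Lemma 1, with $b = 2^j$. For $j=0$ every set is selected, and for $j>r$ none is. Fix the largest $j$ for which some selected set contains $x$. Then $j \leq r$, and $x$ is missed at block size $2^{j+1}$, so

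$$N < (n+1)2^{j+1}.$$

Let $B'$ be the first player selected at block size $2^j$ with $x \in \lambda(B')$. Given $z$, the selection can be replayed from a self-delimiting description of $(p,r,j)$, which takes $O(s)$ bits. The string $x$ then determines $B'$, which proves (1). The number of its block also determines $B'$, and takes at most $r+1-j < r - \log N + \log(n+1) + 2$ bits. This proves (2).

Finally, given $x$ and $z$, any candidate $B$ is determined by $(p,r)$ and its position in the enumeration of the $N$ candidates. So $C(B|x,z) \leq \log N + O(s)$, and (3) follows from (2). ∎

Taking $z$ empty, $\lambda(S) = S$, $n = \lceil \log|\mathcal{G}| \rceil$, and $N \geq 2^k$ in (2) gives the covering theorem as it is quoted in [EB11, Th. 1]. The counting step from (2) to (3) is the one used in [VV10, EB11].

## 5 Approximation and Simplification of Players

We now obtain the main theorem. After one interaction $x$ with $B$, player $A$ needs only logarithmically many further bits to produce an admissible opponent capable of $x$. Relative to $A$, this opponent is essentially no more complex than what $x$ revealed about $B$.

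**Theorem 2 ([EB11]).** *Let $\mathcal{B}$ be a player space with $C(\mathcal{B}) = O(\log n)$. Let $A$ and $B \in \mathcal{B}$ be players over strings of length $n$, let $x \in A \cap B$, and put $s = \log C(B|A) + \log n$. Then some $B' \in \mathcal{B}$ contains $x$ and satisfies*

$$C(B'|A,x) = O(s), \qquad C(B'|A) \leq I(x:B|A) + O(s).$$

*Proof.* Apply Theorem 1 with $\mathcal{G} = \{0,1\}^n$, $\lambda(S) = S \cap \mathcal{G}$, $z = A$, and $r = C(B|A)$. Here $l(p) = O(\log n)$ and $B$ is a candidate. The two claims are (1) and (3). ∎

In [EB11] the bound on $C(B'|A,x)$ takes a separate minimality argument. Here it holds because $B'$ is the first selected player containing $x$.

For the remaining two theorems, the string to be covered is the player $A$ itself. The choices of $\mathcal{G}$ and $\lambda$ are those of [EB11]. Distinct players may have the same image under $\lambda$, which is harmless because Lemma 1 allows repetitions. The first result removes from an opponent the information that it does not share with $A$.

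**Theorem 3 ([EB11]).** *Let $\mathcal{B}$ be a player space, let player $A$ interact with $B \in \mathcal{B}$, and put $s = \log C(B) + \log C_t(A) + C(\mathcal{B})$. Then $A$ interacts with some $B' \in \mathcal{B}$ satisfying $C(B') \leq I(A:B) + O(s)$.*

*Proof.* Let $h = \lceil C_t(A) \rceil$. Apply Theorem 1 with $\mathcal{G} = \mathcal{G}_h$, $n = 2h$, $x = A$, empty $z$, $r = C(B)$, and

$$\lambda(S) = \{T \in \mathcal{G}_h : T \cap S \neq \emptyset\}.$$

Since $\mathcal{G}_h$ is computable from $h$, we can take $l(p) = O(C(\mathcal{B}) + \log h)$. Every candidate interacts with $A$, and $B$ is a candidate. The claim is (3). ∎

The second result turns many opponents with bounded interaction sets into a single simpler one.

**Theorem 4 ([EB11]).** *Let $A$ be a player, and let the player space $\mathcal{B}$ contain $2^k$ players $B$ with $C(B) \leq r$ and $0 < |A \cap B| \leq c$. Put $s = \log C_t(A) + \log c + \log k + \log r + C(\mathcal{B})$. Then some $B' \in \mathcal{B}$ satisfies $0 < |A \cap B'| \leq c$ and $C(B') \leq r - k + O(s)$.*

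*Proof.* Keep $h$, $\mathcal{G}$, $n$, $x$, and $z$ from the previous proof, and apply Theorem 1 with the given $r$ and

$$\lambda(S) = \{T \in \mathcal{G}_h : 0 < |T \cap S| \leq c\}.$$

Now $l(p) = O(C(\mathcal{B}) + \log h + \log c)$ and $N \geq 2^k$. Every candidate meets $A$ in at least one and at most $c$ strings. The claim is (2). ∎

## 6 The Role of Levin Complexity

Weighing a set $\lambda(S)$ requires the complete list of its elements. Levin complexity makes this list computable. Epstein and Betke remark that a covering theorem for sets whose elements are merely enumerated would allow $C(A)$ in place of $C_t(A)$. That improvement is impossible. The obstruction is the set of incompressible strings, a familiar example of a large set with no simple member [MSV12, Sec. 3].

**Proposition 1.** *Theorems 3 and 4 both become false if $C_t(A)$ is replaced by $C(A)$.*

*Proof.* Let $\mathcal{B}$ consist of the singletons $\{y\}$ with $y \in \{0,1\}^n$. Each has complexity at most $n + O(1)$, and $C(\mathcal{B}) = O(\log n)$. Let

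$$A = \{y \in \{0,1\}^n : C(\{y\}) \geq n-1\}.$$

Given $n$ and the size of $\{0,1\}^n \setminus A$, we can enumerate this complement to its end. So $C(A) = O(n)$.

Fewer than $2^{n-1}$ programs are shorter than $n-1$. Hence $|A| > 2^{n-1}$, and some $B = \{y\}$ with $y \in A$ has $C(B|A) \geq n-1$, so that $I(A:B) \leq O(1)$. The modified Theorem 3, applied to $B$, would give a player $B' \in \mathcal{B}$ of complexity $O(\log n)$ that interacts with $A$. So would the modified Theorem 4, with $c=1$, $k = n-1$, and $r = n+O(1)$. But every member of $\mathcal{B}$ that interacts with $A$ has complexity at least $n-1$, a contradiction for large $n$. ∎

## 7 Conclusions

We have proved the approximation theorem of Epstein and Betke (Th. 2) and its two companions (Th. 3 and Th. 4) at full strength, along with the covering theorem on which they depend (Th. 1). The only combinatorial step is that the heaviest set of a block weighs at least the average (Lemma 1). The proof needs no probability estimates, determinacy, or search over strategies, and it does not combine covers from different scales. We have also shown that Kolmogorov complexity cannot replace Levin complexity in the error terms (Sec. 6).

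## References

Bec08. J. Beck. *Combinatorial Games: Tic-Tac-Toe Theory.* Cambridge University Press, 2008.

EB11. S. Epstein and M. Betke. An Information Theoretic Representation of Agent Dynamics as Set Intersections. In *Artificial General Intelligence*, LNAI 6830, pages 72–81. Springer, 2011. arXiv:1107.0998.

EL11. S. Epstein and L. Levin. Sets Have Simple Members. arXiv:1107.1458, 2011.

ES73. P. Erdős and J. Selfridge. On a Combinatorial Game. *Journal of Combinatorial Theory, Series A*, 14, 1973.

HKT16. D. Hefetz, M. Krivelevich, and W. E. Tan. Waiter-Client and Client-Waiter Planarity, Colorability and Minor Games. *Discrete Mathematics*, 339, 2016. arXiv:1412.1346.

LV08. M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications.* Springer, 3rd edition, 2008.

MSV12. An. Muchnik, A. Shen, and M. Vyugin. Game Arguments in Computability Theory and Algorithmic Information Theory. arXiv:1204.0198, 2012.

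PBV14. A. Pananjady, V. K. Bagaria, and R. Vaze. The Online Disjoint Set Cover Problem and its Applications. arXiv:1411.5739, 2014.

VS16. N. Vereshchagin and A. Shen. Algorithmic Statistics: Forty Years Later. arXiv:1607.08077, 2016.

VV10. N. Vereshchagin and P. Vitányi. Rate Distortion and Denoising of Individual Data Using Kolmogorov Complexity. *IEEE Transactions on Information Theory*, 56(7), 2010. arXiv:cs/0411014.
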